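\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\tx}{\widetilde x}

\title{Global convergence of a multidirectional Davidson-type method\\
for the generalized singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We replace the asymptotic convergence estimate of Zwaan and Hochstenbach
for extremal generalized singular pairs $(c_1,s_1)$ of $(A,B)$ by a
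global one. To this end we add a second search direction to their
generalized Davidson method. The analysis assumes exact arithmetic and no
restarts. The method needs a number $\chi$ such that the singular values
of $[A^T\;B^T]^T$ lie in $[1/\chi,1]$, and a lower bound $\tau>0$ for the
cosine between the starting vector and the wanted vector. With
$d=\log(200\chi^4/\tau)$, it encloses $c_1^2$ in an interval of length
$\epsilon$ within $O(\chi d\epsilon^{-1/2}+\chi d^2\log(2/\epsilon))$
iterations, for any dimension and any gap. If the pair is simple, the
bound on the squared sine of the error angle halves every
$\lceil2\sqrt\kappa\rceil$ iterations after an explicit delay, where the
asymptotic estimate gives order $\kappa$ for the same condition number
$\kappa$. For $\chi\ge2$, $\epsilon\le1/8$,
$\tau\le\min\{e^{-30},\chi^{-4}\}$, and large dimension, we show that
every deterministic method based on products with $A^*\!A$ and $B^*B$
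needs both terms in the worst case. Finally, we show that random scalar
coefficients remove the second term if a fixed failure probability is
allowed.
\end{abstract}

\section{Introduction}

The generalized singular value decomposition (GSVD) \cite{PS81}
diagonalizes two matrices $A$ and $B$ at once, and underlies general form
regularization and discriminant analysis. For large matrices one usually
computes a few extremal components by an iterative method that only
multiplies vectors by $A$, $B$, and their adjoints. It is then natural to
ask how many products are needed from a given starting vector. For a
Hermitian matrix of unit norm the answer is classical. If the cosine
between the starting vector and an extremal eigenvector is at least
$\tau$, then the Chebyshev argument behind the Kaniel--Paige--Saad bounds
shows that Lanczos finds the eigenvalue to accuracy $\epsilon$ in
$O(\epsilon^{-1/2}\log(2/\tau))$ steps; see \cite{Saad80,KW92}.

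Lanczos-type methods for the GSVD \cite{Zha96,Li24,FJ26} inherit this
theory, but each of their steps involves a least squares problem.
Jacobi--Davidson methods \cite{Hoch09,HJ20} tolerate inexact inner
solves, and a LOBPCG variant is given in \cite{Shan26}. Zwaan and
Hochstenbach \cite{ZH17} proposed a generalized Davidson method (GDGSVD)
and a multidirectional method, neither of which has inner iterations.
They showed that, close to the solution and up to higher-order terms, one
residual expansion reduces the squared sine of the error angle by the
steepest descent factor $((\kappa-1)/(\kappa+1))^2$, with $\kappa$ the
condition number of the shifted pencil. For definite pencils, local
acceleration was established by Ovtchinnikov \cite{Ovt03} for generalized
Davidson, and by Golub and Ye \cite{GY02} for an inverse-free Krylov
method. Global bounds are known for inner-outer methods. If $\chi^2$ is
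the condition number of the definite matrix, then the bound of Ge et al.\
\cite{GJKNS16} is proportional to $\chi$ divided by the relative gap, and
is quadratic in $\log(1/\tau)$. Allen-Zhu and Li \cite{AL17}, who build
on shift-and-invert \cite{Gar16}, reach relative accuracy $\epsilon$ from
a random start with $\chi\epsilon^{-1/2}$ products, up to logarithmic
factors that involve the dimension. Bresch and Melnyk \cite{BM26} obtain
a global, dimension-dependent rate for random search directions. Lower
bounds for problems with one matrix can be found in
\cite{NY83,SER18,DEM26}.

In this paper we give a global and nonasymptotic counterpart of the
estimate in \cite{ZH17}, and determine the worst-case cost of global
convergence up to a constant factor. We expand the search space with the
residual and with one more vector, which comes from a recurrence with
prescribed coefficients. Assume exact arithmetic and no restarts, let the
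singular values of $[A^T\;B^T]^T$ lie in $[1/\chi,1]$, and suppose that
$\chi$ and $\tau$ are known. Then the method encloses $c_1^2$, where
$(c_1,s_1)$ is the wanted pair, in an interval of length $\epsilon$ after
\begin{equation}\label{eq:K}
  K(\epsilon)=\frac{22\,\chi d}{\sqrt\epsilon}
  +12\,\chi d^2\log\frac2\epsilon,
  \qquad d=\log\frac{200\chi^4}{\tau},
\end{equation}
iterations. In an inner-outer method with accurate solves, the logarithm
from the inner iteration multiplies the number of outer steps. In
\eqref{eq:K} the squared logarithm is separated from $\epsilon^{-1/2}$,
and the first term is of the same form as the Lanczos bound. The second
term has no counterpart for one matrix. We prove that deterministic
methods cannot avoid it, provided that $\chi\ge2$, that $\epsilon$ and
$\tau$ are small enough, and that the dimension is large. We also prove
that it disappears, at a fixed failure probability, when one scalar in a
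second recurrence is drawn at random. That result applies to the given
starting vector and is independent of the dimension.

Section~\ref{sec:res} fixes the notation and treats residual expansion
near the solution. We construct the second search direction in
Section~\ref{sec:dir}, and give the algorithm and its convergence theorem
in Section~\ref{sec:alg}. The matching lower bound follows in
Section~\ref{sec:low} and the randomized variant in
Section~\ref{sec:rand}. Section~\ref{sec:con} contains some closing
remarks.

\section{Residual expansion for the GSVD}\label{sec:res}

Let $A$ and $B$ be complex matrices with $n$ columns, and write
$N=A^*\!A$ and $G=A^*\!A+B^*B$. Inequalities between Hermitian matrices
refer to the semidefinite order. We assume throughout that
\begin{equation}\label{eq:G}
  \chi^{-2}I\le G\le I
\end{equation}
for a known $\chi\ge1$. If the nullspaces of $A$ and $B$ intersect
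trivially, this can be arranged by a common scaling. The pencil $(N,G)$
has eigenvalues $0\le\lambda_1\le\dots\le\lambda_n\le1$, where
$\lambda_j=c_j^2$ and $(c_j,s_j)$ are the generalized singular pairs. Its
eigenvectors $x_j$ are the right generalized singular vectors, and we
take them $G$-orthonormal. We look for the smallest pair; exchanging $A$
and $B$ gives the largest. The starting vector $w_0$ satisfies
\begin{equation}\label{eq:tau}
  \|w_0\|=1,\qquad
  \cos(w_0,x_1)=\frac{|x_1^*w_0|}{\|x_1\|}\ge\tau>0 .
\end{equation}
If $\lambda_1$ is multiple, then $x_1$ may be any of its eigenvectors.

For a search space $\W_k$, let $\theta_k$ be the minimum of
$\|Aw\|^2$ over all $w\in\W_k$ with $\|w\|_G=1$, and let $\tx_k$ be a
minimizer. The residual
\[
  r_k=(N-\theta_kG)\tx_k
     =\big((1-\theta_k)A^*\!A-\theta_kB^*B\big)\tx_k
\]
is orthogonal to $\W_k$. These quantities can be obtained from a small
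GSVD without forming $N$ or $G$, and GDGSVD expands $\W_k$ in the
direction $r_k$; see \cite[Sec.~2]{ZH17}.

Suppose for the rest of this section that the gap
$g=\lambda_2-\lambda_1$ is positive. The matrix
$M=N-\lambda_1G=s_1^2A^*\!A-c_1^2B^*B$ is positive semidefinite with
nullspace $\linspan\{x_1\}$. Let $\mu_-$ and $\mu_+$ be its smallest and
largest positive eigenvalues, and put $\kappa=\mu_+/\mu_-$. Since
$f^*Mf\ge g\min_a\|f-ax_1\|_G^2\ge g\chi^{-2}\|f\|^2$ for $f\perp x_1$,
we have
\begin{equation}\label{eq:mu}
  g/\chi^2\le\mu_-\le\mu_+\le1 .
\end{equation}
With this reading of the condition number of $M$, the estimate of
\cite[Sec.~2]{ZH17} is
\begin{equation}\label{eq:ZH}
  \sin^2([\tx_k\;r_k],x_1)\le
  \Big(\frac{\kappa-1}{\kappa+1}\Big)^2\sin^2(\tx_k,x_1)+O(\|f\|^3),
\end{equation}
where $f$ is the part of $\tx_k$ that is $G$-orthogonal to $x_1$. We will
need a local estimate that has explicit thresholds and permits additional
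search directions. The acceleration that it expresses is known
\cite{Ovt03}, and the proof adapts an argument of Nemirovsky and Yudin
\cite{NY83} for convex minimization.

\begin{proposition}\label{prop:local}
Let $g>0$, let $\W_{j+1}\supseteq\W_j+\linspan\{r_j\}$ for all $j$, and
put $e_j=\theta_j-\lambda_1$. Then $e_{k+m}\le e_k/2$ in each of the
following cases.
\begin{enumerate}
  \item $e_k\le g/2$ and $m\ge5\chi/\sqrt g$.
  \item $e_k\le g/(64\chi^2)$ and $m\ge2\sqrt\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $e_{k+m}>e_k/2$, and let $j$ range over $k,\dots,k+m-1$. We
have $x_1^*r_j=-e_j\,x_1^*G\tx_j$ and $|x_1^*G\tx_j|^2\ge1-e_k/g$. Hence
the $r_j$ are nonzero. They are orthogonal to each other and to $\W_k$,
so Bessel's inequality gives
\[
  \frac{e_k^2}{4}\Big(1-\frac{e_k}g\Big)\sum_j\|r_j\|^{-2}
  \le\dist(x_1,\W_k)^2 .
\]
Next, let $\Delta_j=e_j-e_{j+1}$ and $w=r_j/\|r_j\|$. The matrix
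$M'=N-\theta_{j+1}G\le M$ is positive semidefinite on $\W_{j+1}$, and
satisfies $M'\tx_j=r_j+\Delta_jG\tx_j$ and $\tx_j^*M'\tx_j=\Delta_j$. By
the Cauchy--Schwarz inequality,
\[
  \|r_j\|\le|w^*M'\tx_j|+\Delta_j|w^*G\tx_j|
  \le\sqrt{\Delta_j}\,(\sqrt{\mu_+}+\sqrt{e_k}).
\]
Since $\sum_j\Delta_j\le e_k/2$, it follows that
\begin{equation}\label{eq:msq}
  m^2\le\sum_j\|r_j\|^2\sum_j\|r_j\|^{-2}
  \le\frac{2(\sqrt{\mu_+}+\sqrt{e_k})^2}{1-e_k/g}\,
     \frac{\dist(x_1,\W_k)^2}{e_k}.
\end{equation}
Any decomposition $\tx_k=ax_1+f$ with $a\ne0$ gives
$\dist(x_1,\W_k)\le\|f\|/|a|$. In the first case we take $f$
$G$-orthogonal to $x_1$. Then $\|f\|^2\le\chi^2e_k/g$ and $|a|^2\ge1/2$,
and \eqref{eq:msq} yields $m^2\le24\chi^2/g$. In the second case we take
$f\perp x_1$. Then $\|f\|^2\le e_k/\mu_-\le1/64$ by \eqref{eq:mu}, and
$|a|\ge1-\|f\|_G\ge7/8$. Now \eqref{eq:msq} yields
$m^2\le2\cdot\frac{81}{64}\cdot\frac{64}{63}\cdot\frac{64}{49}\,\kappa
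<4\kappa$. Both conclusions contradict the choice of $m$.
\end{proof}

Residual expansion alone admits no global theorem under
\eqref{eq:tau}. If $w_0$ is a multiple of $x_2$, then $r_0=0$, although
$x_2$ is in general not orthogonal to $x_1$. We therefore need a second
direction.

\section{A second search direction}\label{sec:dir}

The multidirectional expansion vectors in \cite[Sec.~4]{ZH17} are, up to
an element of $\W_k$, of the form $A^*\!Av-B^*Bv'$ with $v,v'\in\W_k$. We
will choose such vectors so that they detect when a trial value
$\vartheta$ lies well above $\lambda_1$. Let $H$ be a Hermitian matrix,
which will later be a multiple of $N-\vartheta G$. We describe the
vectors by a generating function and control them with functions of
positive real part, as in the stability theory of multistep methods and
convolution quadrature \cite{Dahl63,Lub88}.

The substitution $u=(1-\zeta)/(1+\zeta)$ maps the unit disk onto the
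right half-plane, and we use it to regard functions of $u$ as functions
of $\zeta$. Let $\alpha(u)=u^{-1}-u$, and let $\beta$ and $\gamma$ be
analytic for $\Re u>0$ with $\beta(1)=0\ne\gamma(1)$. Put
\[
  Z=\alpha H+\beta G+\gamma I .
\]
If $\alpha_i,\beta_i,\gamma_i$ are the Taylor coefficients at $\zeta=0$,
then $\alpha_0=\beta_0=0$. Thus the coefficients of
$Z^{-1}w_0=\sum_jy_j\zeta^j$ follow from the explicit recurrence
\begin{equation}\label{eq:rec}
  \gamma_0y_0=w_0,\qquad
  \gamma_0y_j=-H\sum_{i=1}^j\alpha_iy_{j-i}
  -G\sum_{i=1}^j\beta_iy_{j-i}-\sum_{i=1}^j\gamma_iy_{j-i}.
\end{equation}

We record three elementary facts. First, for $0<\rho<1$ let $\D_\rho$ be
the disk $|\zeta|\le(1-\rho)/(1+\rho)$. Since
$\Re u^{\pm1}=(1-|\zeta|^2)/|1\pm\zeta|^2$, we have
\begin{equation}\label{eq:disk}
  \Re u\ge\rho,\qquad\Re u^{-1}\ge\rho,\qquad\rho\le|u|\le1/\rho
  \qquad\text{on }\D_\rho .
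\end{equation}
Second, let $\rho<1/2$ and let $\zeta_\star$ correspond to
$u_\star=2\rho$. The ratio of $\zeta_\star$ to the radius of $\D_\rho$ is
$\exp(2\artanh\rho-2\artanh2\rho)\le e^{-u_\star}$. Hence, if $F$ is
analytic on $\D_\rho$ and vanishes to order at least $m$ at the origin,
the Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
  |F(\zeta_\star)|\le e^{-mu_\star}\max_{\D_\rho}|F| .
\end{equation}
Third, let $Y$ be an orthonormal basis of $\linspan\{y_0,\dots,y_m\}$,
and suppose that the Hermitian part of $Y^*ZY$ is at least $\delta I>0$
on $\D_\rho$. Then $\widehat y=Y(Y^*ZY)^{-1}Y^*w_0$ is analytic there,
and
\begin{equation}\label{eq:gal}
  \|\widehat y\|\le1/\delta\quad\text{on }\D_\rho,\qquad
  \widehat y=y_0+y_1\zeta+\dots+y_m\zeta^m+O(\zeta^{m+1}).
\end{equation}
Indeed, the Taylor coefficients of $\widehat y$ satisfy \eqref{eq:rec}
with the right-hand sides multiplied by $YY^*$, and this projection has
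no effect for $j\le m$.

We want $Z$ to have a positive definite Hermitian part whenever
$0\le H\le G$. We also want $\gamma$ to be negligible for small $u>0$, so
that $Z$ is then nearly a member of the pencil $(H,G)$. With
$\xi=1/(2\chi u)$, define
\[
  p(u)=\frac{C}{\xi+\tanh\xi},\qquad q(u)=\frac{C}{\xi+\coth\xi},
\]
where $C$ is determined by $p(1)-\chi^2q(1)=1$, and take
\begin{equation}\label{eq:bg}
  \beta=u-p+\chi^2q,\qquad\gamma=p-q .
\end{equation}
This choice means that
\begin{equation}\label{eq:Z}
  Z=u^{-1}H+u(G-H)+p\,(I-G)+q\,(\chi^2G-I).
\end{equation}
At $u=1$ we have $\chi\le(\xi+\tanh\xi)^{-1}\le2\chi$ and
$\chi^2(\xi+\coth\xi)^{-1}\le\chi^2\xi=\chi/2$. Therefore
\begin{equation}\label{eq:C}
  1/2\le\chi C\le2,
\end{equation}
and $\beta(1)=0$ and $\gamma(1)\ge1$ as required. Moreover, $\tanh\xi$
and $\coth\xi$ have positive real parts if $\Re\xi>0$. So $p$ and $q$ are
analytic with positive real parts for $\Re u>0$, and
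\begin{equation}\label{eq:pq}
  |p|,\ |q|\le C/\Re\xi\le4|u|^2/\Re u .
\end{equation}

\begin{proposition}\label{prop:detect}
Let $H\le G$, and let $Hx=-tGx$ with $\|x\|=1$ and $0<t\le1/32$. Let
$y_0,\dots,y_m$ be given by \eqref{eq:rec} and \eqref{eq:bg}. If $H$ is
positive semidefinite on $\linspan\{y_0,\dots,y_m\}$, then
\[
  |x^*w_0|\le156\chi^4\exp\Big(-\frac m\chi\sqrt{\frac t5}\Big)
  +9\chi^2\exp\Big(-\frac1{\sqrt{2t}}\Big).
\]
\end{proposition}

\begin{proof}
We first find a point at which $\beta=t\alpha$. Let $0<u\le1/(4\chi)$, so
that $\xi\ge2$ and $\coth\xi\le\xi$. From \eqref{eq:C} we get
$u/2\le q\le p\le C/\xi\le4u$. Since $\coth\xi-\tanh\xi=2/\sinh2\xi$, we
also get
\begin{equation}\label{eq:gamma}
  0\le\gamma\le\frac{2C}{\xi^2\sinh2\xi}\le\frac{4u}{\sinh2\xi}
  \le9ue^{-2\xi}\le\frac u2 .
\end{equation}
Hence $\beta=u+(\chi^2-1)q-\gamma$ lies between $\chi^2u/2$ and
$4\chi^2u$. As $15/(16u)\le\alpha\le1/u$,
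\[
  \tfrac12\chi^2u^2\le\beta/\alpha\le5\chi^2u^2 .
\]
The lower bound equals $1/32$ at $u=1/(4\chi)$. By continuity there is a
$u_\star\in(0,1/(4\chi)]$ with
\begin{equation}\label{eq:ustar}
  \beta(u_\star)=t\alpha(u_\star),\qquad
  \sqrt{t/5}\le\chi u_\star\le\sqrt{2t}.
\end{equation}

The four matrices in \eqref{eq:Z} are positive semidefinite on the span
of $y_0,\dots,y_m$. By \eqref{eq:disk}, the Hermitian part of $Y^*ZY$ is
therefore at least $\rho\,Y^*GY\ge\rho\chi^{-2}I$ on $\D_\rho$, for every
$\rho\in(0,1)$. Thus \eqref{eq:gal} holds with $\delta=\rho/\chi^2$, and
the function
\[
  F=x^*(w_0-Z\widehat y)
   =x^*w_0-(\beta-t\alpha)\,x^*G\widehat y-\gamma\,x^*\widehat y
\]
is analytic in the unit disk and vanishes to order at least $m+1$ at the
origin.

Now take $\rho=u_\star/2$, so that $t\le20\chi^2\rho^2$. On $\D_\rho$,
\eqref{eq:disk} and \eqref{eq:pq} give
\[
  |\beta-t\alpha|+|\gamma|
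  \le2|u|+2|p|+(\chi^2+1)|q|+\frac t{|u|}
  \le(14+24\chi^2)\frac{|u|^2}\rho .
\]
Consequently $|F|\le1+38\chi^4|u|^2/\rho^2\le39\chi^4|u|^2/\rho^2$ on
$\D_\rho$. Applying \eqref{eq:schwarz} to $\rho^2F/u^2$ yields
$|F(\zeta_\star)|\le156\chi^4e^{-mu_\star}$. On the other hand,
\[
  F(\zeta_\star)=x^*w_0-\gamma(u_\star)\,x^*\widehat y(\zeta_\star),
\]
and $\|\widehat y(\zeta_\star)\|\le\chi^2/u_\star$ because
$\zeta_\star\in\D_{u_\star}$. With \eqref{eq:gamma} we obtain
\[
  |x^*w_0|\le156\chi^4e^{-mu_\star}+9\chi^2e^{-1/(\chi u_\star)},
\]
and \eqref{eq:ustar} completes the proof.
\end{proof}

The first term in Proposition~\ref{prop:detect} decays at a Chebyshev
rate. The second does not decrease with $m$, but it is negligible when
$t$ is small, and $t$ can be made small by scaling $H$. This scaling
produces the second term of \eqref{eq:K}.

\section{Bracketing GDGSVD}\label{sec:alg}

We keep an interval $[\ell,\ell+3h]$ that contains $\lambda_1$ and the
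current Ritz value, and run \eqref{eq:rec} with the trial value
$\ell+2h$. Either the Ritz value falls below the trial value, or
Proposition~\ref{prop:detect} excludes the lowest third of the interval.
Geometrically converging shifts also appear in \cite{Gar16,AL17}, and a
bound on the initial cosine is used in \cite{DHV00} to enclose the
spectrum of one matrix.

\begin{algorithm}[Bracketing GDGSVD]\label{alg:main}\leavevmode\\
\textbf{Input:} A pair $(A,B)$, a vector $w_0$, and numbers $\chi,\tau$
satisfying \eqref{eq:G} and \eqref{eq:tau}.\\
\textbf{Output:} Enclosures $[\ell,\theta_k]$ of $c_1^2$ and
approximations $\tx_k$ to $x_1$.
\begin{tabbing}
0.\quad\=\qquad\=\qquad\=\kill
1.\>Let $\W_0=\linspan\{w_0\}$, $k=0$, $\ell=0$, $h=1/3$, and
    $d=\log(200\chi^4/\tau)$.\\
2.\>\textbf{repeat}\\
3.\>\>Let $\omega=\min\{1,1/(4d^2h)\}$ and
    $m=\lceil\chi d\sqrt{5/(\omega h)}\,\rceil$.\\
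4.\>\>Let $H=\omega(N-(\ell+2h)G)$ and $y_0=w_0/\gamma_0$.\\
5.\>\>\textbf{for} $j=1,\dots,m$ \textbf{do}\\
6.\>\>\>Compute $r_k$ from $\W_k$, and $y_j$ from \eqref{eq:rec} and
    \eqref{eq:bg}.\\
7.\>\>\>Let $\W_{k+1}=\W_k+\linspan\{r_k,y_j\}$ and increase $k$ by one.\\
8.\>\>\textbf{if} $\theta_k\ge\ell+2h$ \textbf{then} replace $\ell$ by
    $\ell+h$.\\
9.\>\>Replace $h$ by $2h/3$.
\end{tabbing}
\end{algorithm}

We call lines 6--7 an iteration and lines 3--9 a round, and we write
$\ell_k$ for the value of $\ell$ when iteration $k+1$ starts. The
matrices $N$, $G$, and $H$ are never formed. If the images of a basis of
$\W_k$ under $A$ and $B$ are stored, as in \cite{ZH17}, then an iteration
takes at most two products with each of $A$, $B$, $A^*$, and $B^*$.

\begin{theorem}[Global convergence]\label{thm:main}
Assume \eqref{eq:G} and \eqref{eq:tau}, run Algorithm~\ref{alg:main} in
exact arithmetic, and let $K$ be as in \eqref{eq:K}.
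\begin{enumerate}
\item For all $k$ we have $\ell_k\le c_1^2\le\theta_k$. If
$0<\epsilon<1$ and $k\ge K(\epsilon)$, then $\theta_k-\ell_k\le\epsilon$.
\item If $g=c_2^2-c_1^2>0$, then for all $k\ge0$
\begin{equation}\label{eq:main}
  \sin^2(\W_k,x_1)\le\sin^2(\tx_k,x_1)
  \le2^{-(k-K(g/4))/\lceil2\sqrt\kappa\rceil}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that $\ell\le\lambda_1\le\theta_k\le\ell+3h$ at the start of
each round. This holds initially, and $\theta_k$ never increases. If a
round ends with $\theta_k<\ell+2h$, the claim carries over to the next
round. Otherwise $H$ is positive semidefinite on $\W_k$, which contains
$y_0,\dots,y_m$, and we must show that $\lambda_1\ge\ell+h$. Suppose not.
Then $Hx_1=-tGx_1$ with
\[
  \omega h\le t=\omega(\ell+2h-\lambda_1)\le2\omega h
  \le\frac1{2d^2}<\frac1{32},
\]
since $d>5$. We also have $H\le G$. Proposition~\ref{prop:detect} and the
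choice of $m$ give $\cos(w_0,x_1)\le165\chi^4e^{-d}<\tau$, contrary to
\eqref{eq:tau}. This proves the claim.

Round $i=0,1,\dots$ has $3h_i=(2/3)^i$ and takes at most
$\sqrt5\,\chi d\,(h_i^{-1/2}+2d)+1$ iterations. Let $J$ be the least
integer with $(2/3)^J\le\epsilon$. Then $J\le2.5\log(2/\epsilon)$ and
\[
  \sum_{i<J}h_i^{-1/2}\le\frac{\sqrt{3/\epsilon}}{1-\sqrt{2/3}}
  \le\frac{9.5}{\sqrt\epsilon}.
\]
So the first $J$ rounds take at most $K(\epsilon)$ iterations, which
proves the first part.

In particular, $e_{k_1}=\theta_{k_1}-\lambda_1\le g/2$ for some
$k_1\le K(g/2)$. We apply the first case of
Proposition~\ref{prop:local} $\lceil\log_2(32\chi^2)\rceil\le1.2d$ times,
each time with $\lceil5\chi/\sqrt g\rceil\le6\chi/\sqrt g$ iterations.
This gives $e_{k_0}\le g/(64\chi^2)$ for some
\[
  k_0\le K(g/2)+7.2\,\chi d/\sqrt g\le K(g/4).
\]
Since $\|\tx_k\|\ge1$ and $e_k=\tx_k^*M\tx_k$, we have
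$\sin^2(\tx_k,x_1)\le e_k/\mu_-$. The second case of
Proposition~\ref{prop:local} and \eqref{eq:mu} now give
\[
  \sin^2(\tx_k,x_1)\le\tfrac1{64}\,
  2^{-\lfloor(k-k_0)/\lceil2\sqrt\kappa\rceil\rfloor}
  \qquad(k\ge k_0).
\]
This implies \eqref{eq:main} for $k\ge k_0$. For smaller $k$ the
right-hand side of \eqref{eq:main} exceeds one.
\end{proof}

Unlike \eqref{eq:ZH}, the bound \eqref{eq:main} has no remainder term,
needs no accurate starting vector, and applies to the extracted vector as
well as the search space. For large $\kappa$, the factor in \eqref{eq:ZH}
corresponds to about $(\kappa\log2)/4$ iterations per halving, compared
with $\lceil2\sqrt\kappa\rceil$ here. Since $\W_{k+1}$ contains $\tx_k$
and $r_k$, the estimate \eqref{eq:ZH} also remains valid for
Algorithm~\ref{alg:main}. The algorithm uses none of $\epsilon$, $g$, and
$\kappa$.

\section{Lower bounds}\label{sec:low}

We now ask whether a different choice of expansion vectors can improve
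\eqref{eq:K}. By a \emph{deterministic method} we mean any rule that
produces vectors $z_1,\dots,z_k\in\mathbb C^n$, where $z_j$ depends only
on $n$, $w_0$, $\chi$, $\tau$, $\epsilon$, and the products $A^*\!Az_i$
and $B^*Bz_i$ with $i<j$. The $z_j$ need not lie in the span of earlier
products, and the final approximation is counted as one of them.
Algorithm~\ref{alg:main} is such a method if we let the $z_j$ be its
basis vectors, of which each iteration adds at most two.

It is enough to specify $N$ and $G$ with $0\le N\le G$, because we may
take $A=N^{1/2}$ and $B=(G-N)^{1/2}$. The following reduction is the
standard resisting oracle argument of \cite{NY83}.

\begin{proposition}\label{prop:rotate}
Let $0\le N_0\le G_0$ have order $n_0$, let $b\in\mathbb C^{n_0}$ and
$w_0\in\mathbb C^n$ be unit vectors, and let $n\ge n_0+k$. For every
deterministic method there is a unitary $Q$ with $Q(b\oplus0)=w_0$ and
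the following property. If $N=Q(N_0\oplus I)Q^*$ and
$G=Q(G_0\oplus I)Q^*$, then the vectors $v_j$ formed by the first $n_0$
entries of $Q^*z_j$ satisfy
\begin{equation}\label{eq:span}
  v_j\in\mathcal K_{j-1}=\linspan\{b,\ N_0v_i,\ G_0v_i:i<j\},
  \qquad j=1,\dots,k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal E_j$ be the span of the first $j$ coordinate vectors of
$\mathbb C^{n-n_0}$. Start with any $Q$ that maps $b\oplus0$ to $w_0$,
and suppose that $Q^*z_i\in\mathcal K_{i-1}\oplus\mathcal E_i$ for $i<j$.
Then $\mathcal V=\mathcal K_{j-1}\oplus\mathcal E_{j-1}$ contains
$Q^*w_0$ and all $Q^*z_i$, $Q^*Nz_i$, and $Q^*Gz_i$ with $i<j$. Choose a
unitary $U$ that is the identity on $\mathcal V$ and satisfies
$U^*Q^*z_j\in\mathcal K_{j-1}\oplus\mathcal E_j$. Replacing $Q$ by $QU$
changes neither $w_0$ nor the earlier products, and hence leaves
$z_1,\dots,z_j$ unchanged. The result follows by induction.
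\end{proof}

The term with $d^2$ in \eqref{eq:K} will come from a family of solutions
of linear systems that must all be approximated. The next proposition
limits how much one product can reduce the volume spanned by their
errors. Let $S$ be the forward shift on square-summable sequences of
blocks in $\mathbb C^D$, so that $S^*$ deletes the first block.

\begin{proposition}\label{prop:volume}
Let $\{0\}=\Y_0\subseteq\Y_1\subseteq\dots\subseteq\Y_k$ be spaces of
such sequences with $\dim\Y_j\le\dim\Y_{j-1}+1$ and
$S^*\Y_j\subseteq\Y_{j-1}$, and let $P_j$ be the orthogonal projector
onto $\Y_j$. For $0<\eta<1$ and $a\in\mathbb C^D$, put
$\Psi a=(a,\eta a,\dots,\eta^ka,0,\dots)$. Then
\[
  \det\big(\Psi^*(I-P_k)\Psi\big)\ge\eta^{2k}.
\]
\end{proposition}

\begin{proof}
Let $\Phi a=(a,\eta a,\eta^2a,\dots)$ and $E_j=\Phi^*(I-P_j)\Phi$. Since
$S^*$ is a contraction and $S^*\Phi=\eta\Phi$,
\[
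  \dist(\Phi a,\Y_j)\ge\dist(S^*\Phi a,S^*\Y_j)
  \ge\eta\dist(\Phi a,\Y_{j-1}).
\]
Thus $E_j\ge\eta^2E_{j-1}$. The difference $E_{j-1}-E_j$ has rank at most
one, so at most one eigenvalue of $E_{j-1}^{-1}E_j$ differs from one.
Therefore $\det E_j\ge\eta^2\det E_{j-1}$, and
$\det E_k\ge\eta^{2k}(1-\eta^2)^{-D}$.

The elements of $\Y_k$ vanish after their first $k$ blocks. If $E'\ge0$
denotes the contribution of those blocks to $E_k$, then
$E_k=E'+\eta^{2k}(1-\eta^2)^{-1}I$ and
$\Psi^*(I-P_k)\Psi=E'+\eta^{2k}I\ge(1-\eta^2)E_k$. Taking determinants
gives the result.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\chi\ge2$, $0<\epsilon\le1/8$, and
$0<\tau\le\min\{e^{-30},\chi^{-4}\}$, and let
\begin{equation}\label{eq:lower}
  1\le k\le\frac{\chi}{1000}\Big(\frac1{\sqrt\epsilon}\log\frac1\tau
  +\log^2\frac1\tau\,\log\frac1{2\epsilon}\Big).
\end{equation}
For all sufficiently large $n$, every unit vector $w_0\in\mathbb C^n$,
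and every deterministic method, there is a pair $(A,B)$ that satisfies
\eqref{eq:G}, \eqref{eq:tau}, and $g\ge\epsilon$, such that
\[
  \|Az\|^2\ge(c_1^2+\epsilon)\,\|z\|_G^2
  \qquad\text{for all }z\in\linspan\{z_1,\dots,z_k\}.
\]
\end{theorem}

\begin{proof}
Put $L=\log(1/\tau)\ge30$ and $\Lambda=\log(1/(2\epsilon))\ge\log4$. We
use Proposition~\ref{prop:rotate} with two different choices of
$(N_0,G_0,b)$. The appended identity blocks only contribute the
eigenvalue one. It therefore suffices to verify the assertions in
$\mathbb C^{n_0}$, with $v_j$ in place of $z_j$.

\emph{Case 1: $L\Lambda\le\epsilon^{-1/2}$.} Here
$k\le\chi L/(500\sqrt\epsilon)$, and we use the classical Chebyshev
construction. Let $a_0=\chi^{-2}$ and $a_1=a_0/(1-\epsilon)$, and let
$a_1<\dots<a_{2k}=1$ be the extreme points of the Chebyshev polynomial
$T_{2k-1}$ mapped to $[a_1,1]$. Let $\psi_1,\dots,\psi_{2k}$ be the
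Lagrange basis polynomials for these points. The numbers $\psi_i(a_0)$
alternate in sign, so that
\[
  \Gamma=\sum_{i=1}^{2k}|\psi_i(a_0)|=T_{2k-1}(1+2\delta)
  \le e^{4k\sqrt\delta},
  \qquad\delta=\frac{a_1-a_0}{1-a_1}\le\frac{8\epsilon}{5\chi^2}.
\]
Take $G_0=\diag(a_0,\dots,a_{2k})$, $N_0=G_0-a_0I$, and
\[
  b=(1+\Gamma)^{-1/2}
  \big(1,|\psi_1(a_0)|^{1/2},\dots,|\psi_{2k}(a_0)|^{1/2}\big)^T .
\]
Then $\lambda_1=0$, $\lambda_2=\epsilon$, and
$\cos(b,x_1)=(1+\Gamma)^{-1/2}\ge\frac12e^{-3k\sqrt\epsilon/\chi}\ge\tau$.
By \eqref{eq:span}, each $v\in\linspan\{v_1,\dots,v_k\}$ equals
$\varphi(G_0)b$ for a polynomial $\varphi$ of degree less than $k$. The
real polynomial $P(a)=(a-a_1)|\varphi(a)|^2$ has degree less than $2k$
and is nonnegative on $[a_1,1]$. Since
$P(a_0)=\sum_i\psi_i(a_0)P(a_i)$, we find
\[
  v^*(N_0-\epsilon G_0)v=\frac{1-\epsilon}{1+\Gamma}
  \Big(P(a_0)+\sum_{i=1}^{2k}|\psi_i(a_0)|P(a_i)\Big)\ge0 .
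\]

\emph{Case 2: $L\Lambda>\epsilon^{-1/2}$.} Here
$k\le\chi L^2\Lambda/500$. Moreover $\Lambda\le L$, since otherwise
$\epsilon^{-1/2}\ge e^{\Lambda/2}\ge\Lambda^2>L\Lambda$. Define
\[
  D=\lceil L\Lambda/40\rceil\le L\Lambda/20,\qquad
  \eta=\frac{\chi-1}{\chi+1},\qquad
  t_i=\epsilon\,e^{(i-1)\Lambda/D}\in[\epsilon,\tfrac12)
\]
for $i=1,\dots,D$. Let $T$ be the following matrix of order $k+1$, a
scaled inverse of the Kac--Murdock--Szeg\H o matrix $[\eta^{|i-j|}]$:
\[
  T=\frac1{\chi(1-\eta^2)}
  \begin{bmatrix}
    1&-\eta\\ -\eta&1+\eta^2&-\eta\\ &\ddots&\ddots&\ddots\\
    &&-\eta&1+\eta^2&-\eta\\ &&&-\eta&1
  \end{bmatrix}.
\]
Gershgorin's theorem gives $\chi^{-2}I\le T\le I$. We also have
$T(1,\eta,\dots,\eta^k)^T=\chi^{-1}\mathbf e_1$, where $\mathbf e_1$ is
the first coordinate vector. Take
\[
  G_0=T\otimes I_D,\qquad
  N_0=G_0-\chi^{-1}\mathbf e_1\mathbf e_1^*\otimes\diag(\tfrac12-t_i),
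  \qquad b=D^{-1/2}\,\mathbf e_1\otimes(1,\dots,1)^T,
\]
and identify vectors of $k+1$ blocks with sequences by appending zeros.
With $\Psi$ as in Proposition~\ref{prop:volume},
\[
  G_0\Psi a=\chi^{-1}\mathbf e_1\otimes a,\qquad
  N_0\Psi a=\chi^{-1}\mathbf e_1\otimes\diag(\tfrac12+t_i)\,a ,
\]
while $N_0$ and $G_0$ agree on vectors whose first block is zero. So the
eigenvalues of $(N_0,G_0)$ are the numbers $\frac12+t_i$ and one, and
\begin{equation}\label{eq:base}
  (\tfrac12+\epsilon)G_0\le N_0\le G_0 .
\end{equation}
The matrices $M_j=N_0-(\frac12-t_j)G_0$ therefore satisfy
\[
  M_j\ge t_j\chi^{-2}I,\qquad
  M_j^{-1}b=\frac{\chi}{\sqrt D}\,
  \Psi\Big(\frac1{t_1+t_j},\dots,\frac1{t_D+t_j}\Big)^T .
\]

Apply Proposition~\ref{prop:rotate} and let
$\Y_j=\linspan\{v_1,\dots,v_j\}$. We show by induction that
$S^*\Y_j\subseteq\Y_{j-1}$. If this holds for the indices below $j\le k$,
then every $v\in\Y_{j-1}$ has a zero last block. Hence $G_0v$ and $N_0v$
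are linear combinations of $v$, $Sv$, $S^*v$, and a sequence supported in
the first block. The operator $S^*$ maps all of these, as well as $b$,
into $\Y_{j-1}$. By \eqref{eq:span} it does the same for $v_j$.

Put $\delta_j=t_j\chi^{-2}\dist(M_j^{-1}b,\Y_k)$. Hadamard's inequality,
Proposition~\ref{prop:volume}, and the formula for the Cauchy determinant
$\det[1/(t_i+t_j)]$ give
\[
  \prod_{j=1}^D\delta_j\ge\frac{\eta^k}{(2\chi\sqrt D)^D}
  \prod_{i<j}\Big(\frac{t_j-t_i}{t_j+t_i}\Big)^2 .
\]
The quotient in the last product equals $\tanh((j-i)\Lambda/(2D))$, and
\[
  \sum_{i\ge1}\log\coth\frac{i\Lambda}{2D}
  \le\frac D\Lambda\int_0^\infty\log\coth\frac s2\,\mathrm ds
  =\frac{\pi^2D}{4\Lambda}.
\]
Since $\log(1/\eta)\le3/\chi$ for $\chi\ge2$, there is an index $j$ with
\[
  \delta_j\ge\frac1{\chi}\cdot\frac1{2\sqrt D}\cdot
  \exp\Big(-\frac{3k}{\chi D}\Big)\cdot\exp\Big(-\frac{5D}\Lambda\Big).
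\]
Each of the four factors is at least $e^{-L/4}$; for the second we use
$D\le L^2/20$. Hence $\delta_j\ge\tau$.

Finally, we insert an eigenvalue that the method cannot see. Let $f$ be
the unit vector in the direction of $(I-P_k)M_j^{-1}b$, and replace $N_0$
by
\[
  N_1=N_0-\frac{ff^*}{f^*M_j^{-1}f}.
\]
As $f\perp\Y_k$, all products are unchanged, and so are
$z_1,\dots,z_k$. The matrix
$N_1-(\frac12-t_j)G_0=M_j-ff^*/(f^*M_j^{-1}f)$ is positive semidefinite
with null vector $x=M_j^{-1}f$. Thus $0\le N_1\le G_0$, the smallest
eigenvalue of $(N_1,G_0)$ is $\lambda_1=\frac12-t_j$, and
\[
  \cos(b,x)=\frac{|f^*M_j^{-1}b|}{\|M_j^{-1}f\|}\ge\delta_j\ge\tau .
\]
By \eqref{eq:base}, the Rayleigh quotient of $(N_1,G_0)$ is at least
$\frac12+\epsilon$ on the hyperplane orthogonal to $f$. This hyperplane
contains $\Y_k$, and the Courant--Fischer theorem gives
$\lambda_2\ge\frac12+\epsilon$.
\end{proof}

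In the range of Theorem~\ref{thm:lower} we have $d\le3\log(1/\tau)$ and
$\log(2/\epsilon)\le2\log(1/(2\epsilon))$. Thus \eqref{eq:K} and
\eqref{eq:lower} agree up to an absolute constant, and the worst-case
number of products for deterministic methods is
\[
  \Theta\Big(\frac{\chi}{\sqrt\epsilon}\log\frac1\tau
  +\chi\log^2\frac1\tau\,\log\frac1\epsilon\Big).
\]
The same holds if we only admit pairs with $g\ge\epsilon$. In particular,
even for $\chi=2$ and $g\ge1/8$, no deterministic method has a
dimension-independent bound that is linear in $\log(1/\tau)$, as Lanczos
does.

\section{Randomized coefficients}\label{sec:rand}

In the proof of Theorem~\ref{thm:lower}, the hidden eigenvalue is chosen
after the run of the method is known. Randomization prevents this. We
keep the starting vector and use no random vectors, whose cosine with
$x_1$ would depend on $n$. Instead, we let \eqref{eq:rec} depend
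analytically on a scalar $\nu$, in such a way that $\gamma(u_\star)=0$
for one unknown value of $\nu$. The classical two-constants argument for
analytic functions then transfers the behavior at that value to a fixed
fraction of the unit circle.

Let $0<h\le1/3$, $R=\sqrt h/\chi$, and $|\nu|\le1$, and replace
\eqref{eq:bg} by
\begin{equation}\label{eq:bg2}
  \beta=\frac h{u+R}-\frac{hu}{1+R},\qquad
  \gamma=u+\frac{hu}{1+R}-\frac{\nu R^3}{(u+R)^2}.
\end{equation}
Again $\beta(1)=0\ne\gamma(1)$, and now
\begin{equation}\label{eq:Z2}
  Z=u^{-1}H+u(I-H)+\frac{hu}{1+R}(I-G)
  +\frac h{u+R}G-\frac{\nu R^3}{(u+R)^2}I .
\end{equation}
Let $m$ be the least positive integer such that
\begin{equation}\label{eq:m2}
  mR\ge64\log(\Omega/\tau),\qquad\Omega=2^{15}(m+1)/R^2 .
\end{equation}
Then $m=O(R^{-1}\log(2/(\tau R)))$.

\begin{proposition}\label{prop:rand}
Assume \eqref{eq:G} and \eqref{eq:tau}. Let $H=(N-\vartheta G)/32$ with
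$h\le\vartheta-\lambda_1\le2h$, and let $y_0,\dots,y_m$ be given by
\eqref{eq:rec}, \eqref{eq:bg2}, and \eqref{eq:m2}. If $\nu$ is uniformly
distributed on the unit circle, then with probability at least $1/400$
the space $\linspan\{y_0,\dots,y_m\}$ has a Ritz value below $\vartheta$.
\end{proposition}

\begin{proof}
Let $x=x_1/\|x_1\|$ and $t=(\vartheta-\lambda_1)/32\in[h/32,h/16]$. Then
$Hx=-tGx$, $H+tG\ge0$, and $\|H\|\le1$. For $0<u<1$,
\[
  \frac\beta\alpha=\frac{hu}{u+R}\Big(1-\frac{Ru}{(1+R)(1+u)}\Big).
\]
This is at most $hu/R$, and it exceeds $h/16$ at $u=R/8$. So
$\beta(u_\star)=t\alpha(u_\star)$ for some $u_\star\in[R/32,R/8]$, which
does not depend on $\nu$. Put $v(\zeta)=\sum_{j\le m}y_j\zeta^j$ and
\[
  f(\nu)=x^*\big(w_0-Z(\zeta_\star)v(\zeta_\star)\big)
        =x^*w_0-\gamma(u_\star)\,x^*v(\zeta_\star).
\]
The function $f$ is analytic on the closed unit disk. We have
$\gamma(u_\star)=0$, and hence $|f|\ge\tau$, at the point
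\[
  \nu_\star=\Big(1+\frac h{1+R}\Big)\frac{u_\star(u_\star+R)^2}{R^3}
  \in(0,\tfrac14).
\]

We first bound $f$ for arbitrary $|\nu|\le1$. On $\D_R$ we have
$2R\le|u+R|\le2|u|$, and thus $\Re(u+R)^{-1}\ge\frac14\Re u^{-1}$. By
\eqref{eq:Z2}, the Hermitian part of $Z$ is at least
\[
  (\Re u^{-1})(H+tG)+(\Re u)(I-H)-\tfrac14RI\ge\tfrac34RI .
\]
The radius of $\D_R$ is at least $e^{-3R}$, so Cauchy's estimates for
$Z^{-1}w_0$ give $\|y_j\|\le4e^{3jR}/(3R)$. Since
$|\gamma(u_\star)|\le7R/6$, we obtain
\begin{equation}\label{eq:all}
  |f(\nu)|\le3(m+1)e^{3mR}\le\Omega\,e^{3mR}.
\end{equation}

Call $\nu$ unsuccessful if $H$ is positive semidefinite on
$\linspan\{y_0,\dots,y_m\}$. The last two terms of \eqref{eq:Z2} together
have a positive semidefinite Hermitian part, because $hG\ge R^2I$ and
$\Re(u+R)^{-1}\ge R/|u+R|^2$. For unsuccessful $\nu$ and
$\rho=u_\star/2\ge R/64$, it follows that \eqref{eq:gal} holds with
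$\delta=\rho$. Cauchy's estimates for $\widehat y$ then give
$\|v\|\le(m+1)/\rho$ on $\D_\rho$, where we also have
$\|Z\|\le5/\rho$. The function $x^*(w_0-Zv)$ vanishes to order at least
$m+1$ at the origin, so \eqref{eq:schwarz} yields
\begin{equation}\label{eq:bad}
  |f(\nu)|\le6(m+1)\rho^{-2}e^{-mu_\star}\le\Omega\,e^{-mR/32}.
\end{equation}

The remaining values of $\nu$ form an open subset of the unit circle. Let
$\Pi$ be its harmonic measure with respect to $\nu_\star$. Since
$\log|f|$ is subharmonic, \eqref{eq:all} and \eqref{eq:bad} imply
\[
  \log\tau\le\log|f(\nu_\star)|
  \le\log\Omega+mR\Big(3\Pi-\frac{1-\Pi}{32}\Big).
\]
With \eqref{eq:m2} this gives $\Pi\ge1/194$. The Poisson kernel at
$\nu_\star$ is at most $5/3$, so the uniform measure of the set is at
least $3/970>1/400$.
\end{proof}

Given $\epsilon,\delta\in(0,1)$, we modify Algorithm~\ref{alg:main} as
follows. Let $J$ be the least integer with $(2/3)^J\le\epsilon$, and
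perform the rounds $i=0,\dots,J-1$. In round $i$, take
$\vartheta=\ell+2h$ and run the recurrence of
Proposition~\ref{prop:rand} for $\lceil400\log(2^{J-i}/\delta)\rceil$
independent values of $\nu$. Lines 7--9 stay as they are.

\begin{theorem}\label{thm:rand}
Assume \eqref{eq:G}, \eqref{eq:tau}, and exact arithmetic. The modified
algorithm stops after
\[
  k=O\Big(\frac\chi{\sqrt\epsilon}\,\log\frac{2\chi}{\tau\epsilon}\,
  \log\frac2\delta\Big)
\]
iterations, with an absolute implied constant. With probability at least
$1-\delta$ its output satisfies
$\ell\le c_1^2\le\theta_k\le\ell+\epsilon$.
\end{theorem}

\begin{proof}
Suppose that $\ell\le\lambda_1\le\theta_k\le\ell+3h$ at the start of
round $i$. As in the proof of Theorem~\ref{thm:main}, these inequalities
can only be lost if $\lambda_1<\ell+h$ and the round ends with
$\theta_k\ge\vartheta$. By Proposition~\ref{prop:rand}, this has
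conditional probability at most $\delta2^{i-J}$, and these numbers sum to
less than $\delta$. For the cost, note that
$h_i\ge(3/2)^{J-1-i}\epsilon/3$. Round $i$ therefore takes
\[
  O\Big(\big(J-i+\log\tfrac1\delta\big)\big(\tfrac23\big)^{(J-i)/2}\,
  \frac\chi{\sqrt\epsilon}\log\frac{2\chi}{\tau\epsilon}\Big)
\]
iterations, and summation over $i$ gives the bound.
\end{proof}

If $\epsilon\ge e^{-d}$, then $\log(2\chi/(\tau\epsilon))\le2d$. If
$\epsilon<e^{-d}$, then $d\log(2/\epsilon)=O(\epsilon^{-1/2})$, and the
deterministic bound \eqref{eq:K} is already
$O(\chi d/\sqrt\epsilon)$. For a fixed failure probability,
$O(\chi d/\sqrt\epsilon)$ iterations therefore suffice for every
$\epsilon\in(0,1)$ and every starting vector that satisfies
\eqref{eq:tau}. By Theorem~\ref{thm:lower}, no deterministic method has
this property.

\section{Conclusion}\label{sec:con}

We have shown that one additional multidirectional vector per iteration
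makes generalized Davidson for the GSVD globally convergent, given bounds
for the singular values of $[A^T\;B^T]^T$ and for the initial cosine. The
resulting estimate is explicit, provides two-sided enclosures, and for a
simple pair has a rate governed by $\sqrt\kappa$ instead of $\kappa$. In
the parameter range of Theorem~\ref{thm:lower}, its cost for a prescribed
accuracy in $c_1^2$ is optimal among deterministic methods up to a
constant factor. This cost contains a term that is quadratic in
$\log(1/\tau)$, which random coefficients remove at a fixed failure
probability.

The results count matrix-vector products in exact arithmetic. They do not
cover thick restarts or the truncation step of \cite{ZH17}, and the upper
bounds concern the augmented methods rather than the original ones. We
have not optimized the constants, and we make no claim about practical
performance.

\end{document}
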